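# DIFFERENCES OF CONVEX QUADRATIC FORMS ON A REAL BANACH SPACE AND ITS DUAL

Claude

*Autonomous unpublished manuscript*

**This paper studies the real Banach spaces on which every continuous quadratic form is a difference of two continuous convex quadratic forms. Among spaces with an equivalent 2-uniformly convex norm, they are characterized by a Hilbert-Schmidt inequality. Among Banach lattices of cotype 2, they are exactly the weak Hilbert spaces. It follows that the 2-convexified Tsirelson space and its dual both have the property, although neither is isomorphic to a Hilbert space and their direct sum does not have it.**

**1. Introduction.** Ferland, in [4], carries the theory of convex and quasi-convex quadratic functions from the Euclidean space $E^n$ to normed spaces. His last section rests on a decomposition $X=E^+\oplus E^-\oplus E^0$ into subspaces on which the quadratic form $Q$ is positive, negative, and zero. In $E^n$ the eigenvectors supply it. If $X$ is complete and the summands are closed and mutually $Q$-orthogonal, then $Q$ is a difference of two convex quadratic forms. We ask on which spaces at least this much of the finite-dimensional theory survives for every $Q$.

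Kalton, Konyagin, and Veselý, in [8], call this *property* (D). They show that it holds exactly when every symmetric operator from $X$ into $X^*$ factors through a Hilbert space, and that it fails on $\ell_p$ for $1\le p<2$. By Kwapień's theorem [9], it holds if $X$ has type 2. By Pisier's theorem [15, Theorem 4.1], it holds if $X^*$ has cotype 2 and $X$ has the approximation property. Every sufficient condition listed in [8, Theorem 1.6] implies that $X^*$ has cotype 2. This leaves three questions, which to our knowledge have remained open.

(i) If $X$ has (D), must $X^*$ have cotype 2?

(ii) If two spaces have (D), must their direct sum have (D)?

(iii) If $X$ and $X^*$ have (D), must $X$ be isomorphic to a Hilbert space?

We characterize (D) in two classes of spaces, and deduce that all three answers are negative, even for reflexive spaces with an unconditional basis.

Definitions and known results are collected in §2. In §3, we show that a Hilbert-Schmidt inequality, called (S), implies (D). In §4, we show that (D) always forces $X^*$ to have weak cotype 2. The equivalence of (D) and (S) for 2-uniformly convex spaces is proved in §5. In §6, we prove that a Banach lattice of cotype 2 has (D) if and only if it is a weak Hilbert space. The three questions are answered in §7.

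*Note.* The use of random matrices in §4 follows Benyamini and Gordon [1], and (9)(b) is a variant of Chevet's inequality [3]. Lemma (15) is a version of the tail estimates of Nielsen and Tomczak-Jaegermann [13], proved here in the form we need. Lemma (17) adapts the weak regularity argument of Frieze and Kannan [6].

**2. Definitions.** All spaces are real Banach spaces, and all operators and forms are continuous. Euclidean norms are written $|\xi|$, and $\mathbb E$ denotes expectation. For a quadratic form $Q$ on $X$, let $\|Q\|=\sup_{\|x\|\le1}|Q(x)|$. Recall that $Q$ is convex if and only if it is nonnegative.

The space $X$ has *property* (D) if every quadratic form on $X$ is a difference of two nonnegative quadratic forms.

(1) **PROPOSITION.** *A quadratic form $Q$ is such a difference if and only if $|Q|\le P$ for some quadratic form $P$. If $X$ has* (D), *there is a constant $\Delta\ge1$ such that $P$ can always be chosen with $\|P\|\le\Delta\|Q\|$.*

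*Proof.* If $Q=P_1-P_2$, take $P=P_1+P_2$. Conversely, $2Q=(P+Q)-(P-Q)$. The forms dominated by some $P$ with $\|P\|\le1$ make up a convex symmetric set. It is closed, because the forms of norm at most one are compact under pointwise convergence. Under (D) it is absorbing, and so it is a neighborhood of $0$ by Baire's theorem.

For a quadratic form $q$ on a Euclidean space, let $\|q\|_1$ be the trace norm of its symmetric matrix. This is the maximum of $\sum|q(\xi_i)|$ over orthonormal bases $(\xi_i)$. Hence $\|q\|_1\ge\sum\|q|_{W_k}\|_1$ for mutually orthogonal subspaces $W_k$.

A *simple vector* is a map $f$ from a finite probability space $\Omega$ into $X$. Associate with it the operator

$$U_f:L_2(\Omega)\to X,\qquad U_f\xi=\mathbb E(\xi f).$$

If $p_i$ is the probability of $i\in\Omega$, then $U_f$ sends the natural orthonormal basis to the vectors $x_i=\sqrt{p_i}\,f(i)$, and $\sum\|x_i\|^2=\mathbb E\|f\|^2$. Every finite sequence $(x_i)$ arises in this way. If $\sum\|x_i\|^2=1$, we may discard the zero terms and take $\|f\|\equiv1$.

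If $|Q|\le P$, then $\|Q\circ U_f\|_1$ is at most the trace of $P\circ U_f$, which is $\mathbb EP(f)$. Thus (D) implies

$$\|Q\circ U_f\|_1\le\Delta\|Q\|\,\mathbb E\|f\|^2. \tag{2}$$

The *approximation numbers* of an operator $U$ from a Euclidean space into $X$ are

$$a_n(U)=\inf\{\|U-R\| : \operatorname{rank}R<n\}.$$

Equivalently, $a_n(U)$ is the least norm of a restriction of $U$ to a subspace of codimension less than $n$. We say that $X$ has *property* (S) if there is a constant $C$ such that, for every simple vector $f$,

$$\sum_{n\ge1}a_n(U_f)^2\le C^2\,\mathbb E\|f\|^2. \tag{3}$$

In a Hilbert space this is an equality with $C=1$, both sides being the squared Hilbert-Schmidt norm of $U_f$.

For $v:E^m\to X$, put $\ell(v)=(\mathbb E\|vg\|^2)^{1/2}$, where $g$ is a standard Gaussian vector. The space $X$ has *type* 2 if there is a constant $\tau$ with $\ell(v)\le\tau(\sum\|ve_i\|^2)^{1/2}$ for all $v$. It has *cotype* 2 if a reverse inequality holds. The dual of a space of type 2 has cotype 2. We use two theorems about a space of type 2.

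(i) Every operator from it into a space of cotype 2 factors through a Hilbert space (Kwapień [9]). In particular, it has (D).

(ii) Every operator from one of its subspaces into a Hilbert space extends to the whole space, the norm growing by at most a fixed factor (Maurey [11]).

We call $X$ *2-uniformly convex* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^2$, for some $c>0$. Then $X$ is reflexive and $X^*$ has type 2. By [14], there is a positive integer $K$ such that every $X$-valued martingale satisfies

$$\sum_k\mathbb E\|f_{k+1}-f_k\|^2\le K^2\sup_k\mathbb E\|f_k\|^2. \tag{4}$$

The space $X$ has *weak cotype* 2 if there is a constant $\omega$ such that, for all $v:E^m\to X$ and all $n$,

$$a_n(v)\le\omega\,n^{-1/2}\ell(v). \tag{5}$$

By Milman and Pisier [12] (see also [17, Chapter 10]), this holds if and only if there are $\delta>0$ and $C$ such that every finite-dimensional $F\subset X$ has a $C$-Euclidean subspace of dimension at least $\delta\dim F$. Cotype 2 implies weak cotype 2. A space of weak cotype 2 does not contain the spaces $\ell_\infty^n$ uniformly.

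A *weak Hilbert space* is a space $X$ of nontrivial type such that $X$ and $X^*$ have weak cotype 2. This is one of Pisier's equivalent definitions ([16], [17, Chapters 11 and 12]). The class is stable under duality and finite direct sums. By [17, Chapter 14], a weak Hilbert Banach lattice has a constant $h\ge1$ such that

$$\|x_1+\dots+x_n\|\le h\sqrt n\,\max_i\|x_i\|\quad\text{for all disjoint }x_1,\dots,x_n. \tag{6}$$

The following facts are in [10, §§1.d and 1.f].

(7) **PROPOSITION.** *Let $X$ be a Banach lattice.*

(a) *If $X$ has cotype 2, it has an equivalent lattice norm for which $\sum\|x_i\|^2\le\|(\sum|x_i|^2)^{1/2}\|^2$.*

(b) *If $X$ has cotype 2, and there are $p>1$ and $C$ with $\|\sum x_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for all disjoint $x_i$, then $X$ is 2-uniformly convex.*

(c) *If neither $X$ nor $X^*$ contains the spaces $\ell_\infty^n$ uniformly, then $X$ has nontrivial type.*

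**3. A sufficient condition.** Property (S) passes to subspaces, by the second description of $a_n$. It also passes to finite direct sums, since $a_{2n-1}(U+V)\le a_n(U)+a_n(V)$.

(8) **THEOREM.** *If $X$ and $Y$ have* (S), *then every operator $T:X\to Y^*$ factors through a Hilbert space. In particular,* (S) *implies* (D).

*Proof.* Let $C$ serve in (3) for both spaces. Take $x_1,\dots,x_m\in X$ and $y_1,\dots,y_m\in Y$. Let $Ue_j=x_j$, $Ve_i=y_i$, and $M_{ij}=\langle Tx_j,y_i\rangle$.

On a product of two subspaces of codimension less than $n$, the bilinear form of $M$ has norm at most $\|T\|a_n(U)a_n(V)$. This number therefore bounds $a_{2n-1}(M)$. Summing over $n$, the trace norm of $M$ is at most

$$2\|T\|\sum_n a_n(U)a_n(V)\le2C^2\|T\|\Big(\sum\|x_j\|^2\Big)^{1/2}\Big(\sum\|y_i\|^2\Big)^{1/2}.$$

The trace norm bounds $\sum o_{ij}M_{ij}$ for every orthogonal matrix $(o_{ij})$. Taking the supremum over $(y_i)$ gives

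$$\sum_i\Big\|\sum_jo_{ij}Tx_j\Big\|^2\le4C^4\|T\|^2\sum_j\|x_j\|^2.$$

An operator satisfying such an inequality for all orthogonal matrices factors through a Hilbert space [15, Chapter 2].

Finally, let $Q(x)=\langle Tx,x\rangle$, where $T:X\to X^*$ has such a factorization. Then $Q(x)=\langle Ax,Bx\rangle$ for two operators $A,B$ into a Hilbert space. Hence $4Q(x)=|Ax+Bx|^2-|Ax-Bx|^2$, and this completes the proof.

**4. A necessary condition.** We test (2) on random quadratic forms. A *Gaussian matrix* is a square matrix with independent standard Gaussian entries.

(9) **LEMMA.** (a) *Let $W$ be Euclidean of dimension $d$, and let $V:W\to E^m$ satisfy $|V\xi|^2\ge\mu|\xi|^2$, where $\mu>0$. If $G$ is a Gaussian matrix and $q(\xi)=\langle GV\xi,V\xi\rangle$, then*

$$\mathbb E\|q\|_1\ge\mu d^{3/2}/(2\pi).$$

(b) *Let $w_k$ be finitely many operators from $X$ into Euclidean spaces, and let $b_k$ be real numbers. Let $G_k$ be independent Gaussian matrices, and $g_k$ independent standard Gaussian vectors. Then $Q(x)=\sum b_k\langle G_kw_kx,w_kx\rangle$ satisfies*

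$$\mathbb E\|Q\|\le3\,\mathbb E\sup_{\|x\|\le1}\sum_kb_k|w_kx|\,\langle g_k,w_kx\rangle.$$

*Proof.* (a) Write $V=OR$, where $O$ is an isometry and $R$ is symmetric with $R\ge\sqrt\mu\,I$. The matrix of $q$ is $RBR$, where $B$ is the symmetric part of the $d\times d$ Gaussian matrix $O^*GO$. Thus $\|q\|_1\ge\mu\|B\|_1$.

The operator norm of $B$ has expectation at most $2\sqrt d$ [18, §7.3]. Its Hilbert-Schmidt norm satisfies

$$\mathbb E\|B\|_2\ge d^{-1}\sum_{i,j}\mathbb E|B_{ij}|\ge d/\sqrt\pi.$$

Since $\|B\|_2^2\le\|B\|_1\|B\|$, the Cauchy-Schwarz inequality gives $d^2/\pi\le2\sqrt d\,\mathbb E\|B\|_1$.

(b) For Euclidean vectors $\xi$ and $\eta$,

$$2\big||\xi|\xi-|\eta|\eta\big|^2-\|\xi\otimes\xi-\eta\otimes\eta\|_2^2=(|\xi|^2-|\eta|^2)^2+2(|\xi||\eta|-\langle\xi,\eta\rangle)^2\ge0.$$

Hence the increments of the Gaussian process $Q(x)$ have variances no larger than those of $\sqrt2\sum b_k|w_kx|\langle g_k,w_kx\rangle$. By the Sudakov-Fernique inequality [18, §7.2], the expected suprema over the unit ball compare in the same way. Finally, $\|Q\|\le\sup Q+\sup(-Q)$, these two suprema have the same distribution, and $2\sqrt2<3$.

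(10) **THEOREM.** *If $X$ has* (D), *then $X^*$ has weak cotype 2.*

*Proof.* Let $F\subset X^*$ have dimension $n$. John's theorem on the ellipsoid of maximal volume gives an isomorphism $v:E^n\to F$ with $\|v\|\le1$, unit functionals $\psi_j\in F^*$, and probabilities $p_j$ such that

$$\sum_jp_j\,v^*\psi_j\otimes v^*\psi_j=I/n.$$

The natural map $X\to F^*$ is a quotient map. So each $\psi_j$ is evaluation at some $x_j\in X$ with $\|x_j\|\le2$. Let $f$ take the value $x_j$ with probability $p_j$, and define the contraction $u:X\to E^n$ by $\langle ux,\xi\rangle=(v\xi)(x)$.

Then $(uU_f)(uU_f)^*=I/n$, so $|uU_f\xi|^2=|\xi|^2/n$ on a subspace of dimension $n$. Apply (9)(a), (2), and (9)(b), in this order, to $Q(x)=\langle Gux,ux\rangle$:

$$\frac{\sqrt n}{2\pi}\le\mathbb E\|Q\circ U_f\|_1\le4\Delta\,\mathbb E\|Q\|\le12\Delta\,\mathbb E\|vg\|.$$

Since $\|v\|\le1$, Milman's form of Dvoretzky's theorem ([5], [17, Chapter 4]) gives a 2-Euclidean subspace of $F$ of dimension at least $c(\mathbb E\|vg\|)^2$, where $c>0$ is absolute. This is at least a fixed fraction of $n$, and the proof is complete.

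**5. Quadratic forms on 2-uniformly convex spaces.** The preceding proof used random matrices of a single size. To obtain (S), we use matrices of all sizes $2^k$ at once. The next result controls their sum.

(11) **LEMMA.** *Let $X$ satisfy* (4). *For $1\le k\le N$, let $w_k:X\to E^{2^k}$ be a contraction, and put $\gamma_k(x)=2^{-k/2}\langle g_k,w_kx\rangle$, where the $g_k$ are independent standard Gaussian vectors. Then*

$$\mathbb E\sup_{\|x\|\le1}\Big(\sum_k\gamma_k(x)^2\Big)^{1/2}\le c_1K,$$

*where $c_1$ is an absolute constant.*

*Proof.* It suffices to bound the supremum over a finite subset of the unit ball. Put $\rho=\max_k2^{-k/2}|g_k|$. Then $\|\gamma_k\|\le\rho$ and

$$\mathbb E\rho^2\le1+\sum_k\mathbb E\big|2^{-k}|g_k|^2-1\big|\le1+\sum_{k\ge1}2^{(1-k)/2}<5.$$

Choose measurably a maximizing point $x$ and a unit vector $\alpha\in E^N$ such that the supremum equals $\sum\alpha_k\gamma_k(x)$. Round $\alpha_k$ toward zero to a multiple $\beta_k$ of $2^{-k}$. This changes the sum by at most $\rho$. Also $\sum\beta_k^2\le1$, and $(\beta_1,\dots,\beta_k)$ has at most $2^{3k^2}$ possible values.

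Put $\beta_{N+1}=0$, and define a martingale by

$$x_k=\mathbb E(x\mid\beta_1,\dots,\beta_k,\ g_1,\dots,g_{k-1}),\qquad1\le k\le N+1.$$

The functional $\beta_k\gamma_k$ is determined by the variables that define $x_{k+1}$. Therefore

$$\mathbb E\sum_k\beta_k\gamma_k(x)=\mathbb E\sum_k\beta_k\gamma_k(x_{k+1}-x_k)+\sum_k\mathbb E\,\beta_k\gamma_k(x_k).$$

By (4), the first term on the right is at most

$$\mathbb E\Big[\rho\Big(\sum_k\|x_{k+1}-x_k\|^2\Big)^{1/2}\Big]\le\sqrt5\,K.$$

For the second term, fix $g_1,\dots,g_{k-1}$. Then $x_k$ belongs to a set of at most $2^{3k^2}$ points of the unit ball, and this set does not depend on $g_k$. At each of these points, $\gamma_k$ is a centered Gaussian variable of variance at most $2^{-k}$. The usual bound for a maximum of Gaussian variables gives $\mathbb E|\gamma_k(x_k)|\le3k2^{-k/2}$. These numbers are summable, and the proof is complete.

For a simple vector $f$ and a contraction $u$ from $X$ into a Euclidean space, the matrix

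$$\mathbb E(uf\otimes uf)=(uU_f)(uU_f)^*$$

has eigenvalues $a_n(uU_f)^2$ and trace at most $\mathbb E\|f\|^2$. Let $\lambda_n(f)$ be the supremum of $a_n(uU_f)^2$ over all such $u$. Then $n\lambda_n(f)\le\mathbb E\|f\|^2$.

(12) **PROPOSITION.** *If $X$ is 2-uniformly convex and has* (D), *then every simple vector satisfies*

$$\sum_{k\ge0}2^k\lambda_{2^k}(f)\le c_2\Delta^2K^2\,\mathbb E\|f\|^2,$$

*where $c_2$ is an absolute constant.*

*Proof.* Fix $N\ge3$. Let $\Lambda$ be the supremum of $\sum_{k=0}^N2^k\lambda_{2^k}(f)$ over all $f$ with $\mathbb E\|f\|^2\le1$. Then $\Lambda\le N+1$. We shall bound $\Lambda$ in terms of $\sqrt\Lambda$.

Fix one such $f$. For $3\le k\le N$, put $\mu_k=\lambda_{2^k}(f)/2$. By projecting onto leading eigenvectors, we find contractions $u_k:X\to E^{2^k}$ with

$$\mathbb E(u_kf\otimes u_kf)\ge\mu_kI.$$

First we modify the $u_k$ so as to bound them jointly. Let $\mathcal A$ be the compact convex set of families $(A_k)$ of symmetric matrices with $0\le A_k\le I$ and $\operatorname{tr}A_k=2^{k-1}$. Let $\mathcal B$ be the convex hull of the families $(u_kx\otimes u_kx)$, where $\|x\|\le1$.

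Each $(B_k)\in\mathcal B$ has the form $B_k=\mathbb E(u_kf'\otimes u_kf')$ for a simple vector $f'$ with $\|f'\|\le1$. If $A_k$ projects onto the eigenvectors belonging to the $2^{k-1}$ smallest eigenvalues of $B_k$, then

$$\sum_k\operatorname{tr}(A_kB_k)\le\sum_k2^{k-1}\lambda_{2^{k-1}}(f')\le\Lambda.$$

By the minimax theorem, applied to $\mathcal A$ and the closure of $\mathcal B$, a single $(A_k)\in\mathcal A$ gives the bound $\Lambda$ on all of $\mathcal B$. Thus the contractions $w_k=A_k^{1/2}u_k$ satisfy

$$\sum_k|w_kx|^2\le\Lambda\|x\|^2\qquad(x\in X).$$

Now consider the random form

$$Q(x)=\sum_{k=3}^N2^{-k/2}\langle G_kw_kx,w_kx\rangle.$$

By (9)(b), the Cauchy-Schwarz inequality, and (11),

$$\mathbb E\|Q\|\le3c_1K\sqrt\Lambda.$$

Next we bound $\mathbb E\|Q\circ U_f\|_1$ from below. Indices with $\mu_k=0$ may be ignored in this estimate. Because of its trace, $A_k$ has at least $2^{k-2}$ eigenvalues that are at least $1/4$. Also $\mathbb E(w_kf\otimes w_kf)\ge\mu_kA_k$. Hence

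$$|w_kU_f\xi|^2\ge\tfrac14\mu_k|\xi|^2$$

on a subspace of dimension $2^{k-2}$. Inside these subspaces, choose successively mutually orthogonal subspaces $W_k$ of dimension $2^{k-3}$. This is possible because the earlier dimensions add up to less than $2^{k-3}$.

The terms of $Q$ are independent and centered. By Jensen's inequality, keeping only the $k$th term does not increase the expected trace norm on $W_k$. So (9)(a) gives

$$\mathbb E\|Q\circ U_f\|_1\ge\sum_{k=3}^N2^{-k/2}\,\frac{\mu_k}4\,\frac{2^{3(k-3)/2}}{2\pi}=c\sum_{k=3}^N2^k\lambda_{2^k}(f),$$

where $c>0$ is absolute.

Combine the two estimates with (2). The terms with $k\le2$ contribute at most 3. Taking the supremum over $f$, we obtain

$$\Lambda\le3+3c^{-1}c_1\Delta K\sqrt\Lambda.$$

Thus $\Lambda\le c_2\Delta^2K^2$ for every $N$, and the proof is complete.

(13) **THEOREM.** *For a 2-uniformly convex space $X$, the following are equivalent:*

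(i) *$X$ has* (D),

(ii) *every operator from $X$ into $X^*$ factors through a Hilbert space,*

(iii) *$X$ has* (S).

*Proof.* In view of (8) and its proof, it remains to show that (i) implies (iii). The space $X^*$ has type 2. Let $\tau$ serve both as its type constant and as the factor in Maurey's theorem. By (10), $X^*$ satisfies (5) for some $\omega$. We claim that

$$a_{2n}(U_f)\le4\omega\tau^2\sqrt{\lambda_n(f)}.$$

Write $U=U_f$ and $a=a_{2n}(U)$, and suppose that $a>0$. Let $F\subset X^*$ be a closed subspace of codimension less than $2n$. The restriction $U^*|_F$ has an extension $V$ with $\|V\|\le\tau\|U^*|_F\|$. Since $U^*-V$ has rank less than $2n$ and $X$ is reflexive, it follows that $\|U^*|_F\|\ge a/\tau$.

We can therefore choose successively unit vectors $\varphi_1,\dots,\varphi_{2n}\in X^*$ whose images $U^*\varphi_j$ are mutually orthogonal and have length at least $a/(2\tau)$. Define $v:E^{2n}\to X^*$ by $ve_j=\varphi_j$. Then

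$$|U^*v\xi|\ge\frac a{2\tau}|\xi|\qquad\text{and}\qquad\ell(v)\le\tau\sqrt{2n}.$$

By (5), $v$ has norm at most $2\omega\tau$ on a subspace $W$ of dimension $n$. The contraction $u=(v|_W)^*/(2\omega\tau)$ from $X$ into $W$ satisfies $a_n(uU)\ge a/(4\omega\tau^2)$. This proves the claim.

Since the approximation numbers decrease,

$$\sum_na_n(U_f)^2\le\|U_f\|^2+\sum_{k\ge0}2^{k+1}a_{2^{k+1}}(U_f)^2.$$

The first term is at most $\mathbb E\|f\|^2$. The claim and (12) bound the remaining sum, and (3) follows.

Therefore, among 2-uniformly convex spaces, (D) passes to subspaces and to finite direct sums.

**6. Quadratic forms on lattices of cotype 2.** We now show that (S) holds in spaces other than Hilbert spaces.

In the first two lemmas, $X$ is a finite-dimensional lattice. We regard it as a space of real functions on a finite set, normalized so that the coordinate vectors have norm one. We assume (6) and

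$$\sum\|x_i\|^2\le\Big\|\Big(\sum|x_i|^2\Big)^{1/2}\Big\|^2. \tag{14}$$

For disjoint vectors, (14) reads $\sum\|x_i\|^2\le\|\sum x_i\|^2$. Put $\exp_0(n)=n$ and $\exp_{r+1}(n)=2^{\exp_r(n)}$.

(15) **LEMMA.** *There are constants $C_r$, depending only on $r$ and $h$, with the following property. For each $n\ge1$ there is a set $J$ of at most $n^2$ coordinates such that*

$$\Big\|\sum x_i\Big\|\le C_r\Big(\sum\|x_i\|^2\Big)^{1/2}$$

*for every $r\ge0$ and every family of at most $\exp_r(n)$ disjoint vectors vanishing on $J$.*

*Proof.* Call a vector $y$ *exceptional* if $\sum_ty(t)^2\le1$, its nonzero coordinates have modulus at least $n^{-1/2}$, and $\|y\|>3h^2$. Such a vector has at most $n$ nonzero coordinates.

Suppose there are $n$ disjoint exceptional vectors, and let $z$ be their sum. By (14), $\|z\|>3h^2\sqrt n$. Sort the nonzero coordinates of $z$ by the integer $l\ge0$ for which $2^{-l-1}<|z(t)|\le2^{-l}$. At most $n$ values of $l$ occur. Divide the coordinates of level $l$ into groups of $4^l$, leaving at most one incomplete group.

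By (6), the restriction of $z$ to each group has norm at most $h$. Each complete group contributes more than $1/4$ to $\sum z(t)^2\le n$. So there are at most $5n$ groups, and (6) gives $\|z\|\le h^2\sqrt{5n}$. This is a contradiction.

Let $J$ be the union of the supports of a maximal disjoint family of exceptional vectors. Then $|J|\le n^2$, and no exceptional vector vanishes on $J$. We prove the inequality by induction on $r$, normalizing so that $\sum\|x_i\|^2=1$.

Let $r=0$. Let $y$ be the part of $\sum x_i$ on the coordinates of modulus at least $n^{-1/2}$. By (14), $\sum y(t)^2\le1$. Since $y$ is not exceptional, $\|y\|\le3h^2$.

By adding one coordinate at a time, split the rest of each $x_i$ into disjoint pieces of norm at most $2n^{-1/2}$, all but at most one of which have norm at least $n^{-1/2}$. By (14), $x_i$ gives at most $n\|x_i\|^2+1$ pieces. There are thus at most $2n$ pieces in all, and by (6) their sum has norm at most $3h$. So $C_0=6h^2$ will do.

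Assume the result for $r$. Let $m=\exp_r(n)$, and take at most $2^m$ vectors. For $0\le l<m$, let $z_l$ be the sum of those $x_i$ with $2^{-l-1}<\|x_i\|\le2^{-l}$. By (6), $\sum_l\|z_l\|^2\le4h^2$, and hence $\|\sum z_l\|\le2hC_r$. The norms of the remaining vectors add up to at most 1. So we may take $C_{r+1}=2hC_r+1$.

(16) **LEMMA.** *Suppose that a simple vector $d$ takes at most $N$ values, and that $(2N+1)^N\le\exp_r(n)$. Then*

$$\Big(\sum_ma_m(U_d)^2\Big)^{1/2}\le\sqrt2\,C_r\,(\mathbb E\|d\|^2)^{1/2}+n^2\|U_d\|.$$

*Proof.* Put $z(t)=(\mathbb E\,d(t)^2)^{1/2}$. Choose an orthonormal basis $(\xi_m)$ successively, each $\xi_m$ maximizing $\|U_d\xi\|$ among the unit vectors orthogonal to its predecessors. Then $a_m(U_d)\le\|U_d\xi_m\|$. By Parseval's identity, $\sum|U_d\xi_m|^2=z^2$. So (14) bounds the left side by $\|z\|$.

Let $J$ be given by (15). The coordinate functionals have norm one, so $z(t)\le\|U_d\|$. Hence $\|z1_J\|\le n^2\|U_d\|$.

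Let $x_1,\dots,x_N$ be the values of $d$, each multiplied by the square root of its probability; add zero vectors if necessary. Then $z^2=\sum x_j^2$. Partition the coordinates $t\notin J$ with $z(t)>0$ according to the integers

$$k_j=\lfloor2Nx_j(t)^2/z(t)^2\rfloor,\qquad1\le j\le N.$$

There are at most $(2N+1)^N$ classes. On each class $A$ we have $|x_j|\ge(k_j/2N)^{1/2}z$ and $\sum k_j\ge N$. Thus $\|z1_A\|^2\le2\sum_j\|x_j1_A\|^2$. By (15) and (14),

$$\|z-z1_J\|^2\le C_r^2\sum_A\|z1_A\|^2\le2C_r^2\sum_j\|x_j\|^2=2C_r^2\,\mathbb E\|d\|^2.$$

This completes the proof.

Estimate (16) is useful when $\|U_d\|$ is small and $d$ does not take too many values. The next lemma splits a simple vector into pieces of this kind. It does not require a lattice.

(17) **LEMMA.** *Let $X$ satisfy* (4), *let $f$ be a simple vector with $\|f\|\le1$, and let $\mathcal P$ be a partition of $\Omega$ into at most $N$ cells. Then $\mathcal P$ has a refinement $\mathcal P'$ with at most $N2^{K^2N^{12}}$ cells such that $f'=\mathbb E(f\mid\mathcal P')$ satisfies*

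$$\|U_{f-f'}\|\le2N^{-3}.$$

*Proof.* Put $\varepsilon=N^{-6}$, and start with $\mathcal P'=\mathcal P$. Whenever some $A\subset\Omega$ satisfies $\|\mathbb E\,1_A(f-f')\|>\varepsilon$, refine the partition by $A$. The new conditional expectation $f''$ has $\mathbb E\,1_Af''=\mathbb E\,1_Af$, so $\mathbb E\|f''-f'\|^2>\varepsilon^2$. By (4), the process stops after at most $K^2/\varepsilon^2$ steps. Each step at most doubles the number of cells.

When it stops, let $\varphi$ be a unit functional and put $\psi=\varphi(f-f')$. Then $|\psi|\le2$. Testing on the sets where $\psi$ is positive and where it is negative gives $\mathbb E|\psi|\le2\varepsilon$. Hence $\mathbb E\psi^2\le4\varepsilon$. The supremum of $\mathbb E\psi^2$ over $\varphi$ is $\|U_{f-f'}\|^2$.

(18) **THEOREM.** *For a Banach lattice $X$ of cotype 2, the following are equivalent:*

(i) *$X$ has* (D),

(ii) *$X$ is a weak Hilbert space,*

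(iii) *$X$ satisfies* (6) *for some $h$,*

(iv) *$X$ has* (S).

*When they hold, $X$ is 2-uniformly convex.*

*Proof.* If (i) holds, then $X^*$ has weak cotype 2 by (10). So does $X$, and (7)(c) gives (ii). That (ii) implies (iii) was recalled in §2, and (iv) implies (i) by (8).

Assume (iii). By (7)(a), we may also assume (14), after changing $h$. Fix $1<p<2$, and let $x_i$ be disjoint with $\sum\|x_i\|^p\le1$. At most $2^{p(l+1)}$ of them have norm in $(2^{-l-1},2^{-l}]$. Hence

$$\Big\|\sum x_i\Big\|\le h\sum_{l\ge0}2^{-l}\,2^{p(l+1)/2}<\infty.$$

By (7)(b), $X$ is 2-uniformly convex, and so (4) holds for some $K$.

Being reflexive, $X$ is order complete. By Freudenthal's spectral theorem, any finite subset of $X$ can be approximated in norm from a finite-dimensional sublattice. Such sublattices inherit (4), (6), and (14). It therefore suffices to prove (3) in a finite-dimensional lattice, with a constant depending only on $h$ and $K$. We may assume that $\|f\|\equiv1$.

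Put $N_0=1$ and $N_{k+1}=N_k2^{K^2N_k^{12}}$. Starting with the trivial partition, (17) gives successively finer partitions $\mathcal P_k$ with at most $N_k$ cells. The martingale $f_k=\mathbb E(f\mid\mathcal P_k)$ satisfies

$$\operatorname{rank}U_{f_k}\le N_k,\qquad\|U_{f-f_{k+1}}\|\le2N_k^{-3}.$$

For $k\ge1$, let $d_k=f_{k+2}-f_k$. This vector takes at most $N_{k+2}$ values, and $\|U_{d_k}\|\le4N_{k-1}^{-3}$. By (4),

$$\sum_{k\ge1}\mathbb E\|d_k\|^2\le4K^2.$$

The function $n\mapsto n2^{K^2n^{12}}$ is bounded by a fixed iterated exponential. Hence there is an integer $r$, depending only on $K$, such that

$$(2N_{k+2}+1)^{N_{k+2}}\le\exp_r(N_{k-1})\qquad\text{for all }k\ge1.$$

Lemma (16), with $n=N_{k-1}$, now gives

$$\sum_ma_m(U_{d_k})^2\le4C_r^2\,\mathbb E\|d_k\|^2+32N_{k-1}^{-2}.$$

For $N_k<n\le N_{k+1}$, the decomposition $f=f_k+d_k+(f-f_{k+2})$ shows that

$$a_n(U_f)\le a_{n-N_k}(U_{d_k})+2N_{k+1}^{-3}.$$

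For $n\le N_1$ we use $a_n(U_f)\le1$. Altogether,

$$\sum_na_n(U_f)^2\le N_1+\sum_{k\ge1}\Big(8C_r^2\,\mathbb E\|d_k\|^2+64N_{k-1}^{-2}+8N_{k+1}^{-5}\Big).$$

Since $N_k\ge2^k$, the right side is bounded in terms of $h$ and $K$. The proof is complete.

Combining (18) with (8), we find that for weak Hilbert lattices Kwapień's theorem also holds with type and cotype interchanged.

(19) **COROLLARY.** *Let $X$ and $Y$ be weak Hilbert Banach lattices, with $X$ of cotype 2 and $Y$ of type 2. Then every operator from a closed subspace of $X$ into $Y$ factors through a Hilbert space.*

*Proof.* By (18), $Y^*$ is reflexive, and both $Y^*$ and the given subspace have (S). Apply (8).

**7. Duals and direct sums.** Let $\mathcal T$ be Tsirelson's space in the form given by Figiel and Johnson; see [2]. It is a Banach lattice of sequences whose unit vectors form a normalized unconditional basis. Its 2-convexification is

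$$Z=\{z:z^2\in\mathcal T\},\qquad\|z\|=\|z^2\|_{\mathcal T}^{1/2}.$$

This space was studied by Johnson [7]. It is a reflexive weak Hilbert space of type 2, its unit vectors form an unconditional basis, and it contains no copy of $\ell_2$ ([2], [17, Chapter 13]).

(20) **THEOREM.** *Let $X=Z^*$. Then:*

(i) *Every operator from $X$ into $X^*$, and every operator from $X^*$ into $X$, factors through a Hilbert space. In particular, $X$ and $X^*$ have* (D).

(ii) *$X$ is not isomorphic to a Hilbert space, and $X^*$ does not have cotype 2.*

(iii) *If $Y$ is $X^*$, or $c_0$, or $\ell_p$ with $2<p<\infty$, then $Y$ has* (D), *but $X\oplus Y$ does not.*

*Proof.* The space $X$ is a weak Hilbert lattice of cotype 2. So (i) follows from (19) in one direction and from Kwapień's theorem in the other. The space $Z$ contains no copy of $\ell_2$, so it is not isomorphic to a Hilbert space. Since it has type 2, Kwapień's theorem shows that it cannot have cotype 2. This proves (ii).

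Each $Y$ in (iii) has (D) by [8, Theorem 1.6]. Given an operator $T:Y\to Z$, consider the form $Q(x,y)=\langle x,Ty\rangle$ on $X\oplus Y$. Suppose that $|Q|\le P$ for a quadratic form $P$. Averaging over $y$ and $-y$ gives

$$|\langle x,Ty\rangle|\le P(x,0)+P(0,y).$$

Replace $(x,y)$ by $(tx,y/t)$, take the infimum over $t>0$, and then take the supremum over unit vectors $x$. We obtain

$$\|Ty\|^2\le4\|P\|\,P(0,y). \tag{21}$$

If $Y=Z$, take $T$ to be the identity. Then (21) makes $P(0,y)^{1/2}$ an equivalent Hilbert norm on $Z$, a contradiction.

In the other cases, let $1/s=1/2-1/p$, with $s=2$ for $c_0$. We have $\ell_1\subset\mathcal T$, and the inclusion is proper because $Z\ne\ell_2$. Choose a nonnegative $a\in\mathcal T$ with $\sum a_i=\infty$, and put $b_i=a_i^{1/s}$.

For $y$ in the unit ball of $\ell_p$, we have $(b_iy_i)^2\le a_i+|y_i|^p$. For $y$ in the unit ball of $c_0$, we have $(b_iy_i)^2\le a_i$. So $Ty=(b_iy_i)$ is a bounded operator from $Y$ into $Z$.

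By (21), $b_i^2\le4\|P\|P(0,e_i)$. Averaging $P(0,\sum\pm y_ie_i)$ over the signs then gives

$$\sum_ib_i^2y_i^2\le4\|P\|^2\|y\|^2$$

for every finitely supported $y$. By duality, $b\in\ell_s$. This contradicts $\sum a_i=\infty$, and the proof is complete.

Among lattices, a counterexample to the third question of §1 has to be a weak Hilbert space.

(22) **THEOREM.** *Let $X$ be a Banach lattice. If $X$ and $X^*$ have* (D), *then $X$ is a weak Hilbert space. The converse holds if $X$ has type 2 or cotype 2, but it fails in general.*

*Proof.* By (10), $X^*$ and $X^{**}$ have weak cotype 2, and hence so does $X$. By (7)(c), $X$ is a weak Hilbert space.

Conversely, a weak Hilbert lattice of cotype 2 has (D) and is 2-uniformly convex, by (18). Its dual then has type 2, and so has (D). A weak Hilbert lattice of type 2 has (D) by Kwapień's theorem, and its dual has (D) by (18). Finally, $Z^*\oplus Z$ is a weak Hilbert lattice without (D), by (20).

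Therefore, (D) is completely described for 2-uniformly convex spaces and for lattices of cotype 2, and each of the three questions has a negative answer. We have not characterized (D) for arbitrary Banach spaces. Nor do we know whether every 2-uniformly convex weak Hilbert space has it.
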